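# Safe Non-Stochastic Control without Set Variation: A Short Proof of the Safe-OGD Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the dynamic regret bound that Zhou and Tzoumas proved for *Safe Online Gradient Descent* (Safe-OGD), a controller for linear systems with adversarial noise and time-varying safety constraints. Their analysis compares projections onto consecutive safe sets, and their bound pays for the accumulated difference $S_T$. We give a proof that never compares two sets. It consists of one inequality for the gradient step, one for the projection step, and their sum. The resulting bound is stronger: $S_T$ disappears, the coefficient $7/4$ becomes $1/2$, and the gradient constant loses its dimension factor. We also note that the original paper normalizes its gradient constant in two different ways. We recover its theorem in full under the normalization that its proof uses. Under the other, we show that the printed constant needs a correction, and we prove the corrected bound.

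## I. Introduction

A robot flying near obstacles must respect its constraints at every step, whatever the wind does. Safe-OGD [1] meets this requirement by taking a gradient step on a feedback gain and projecting the result onto the gains that are safe for the next step. The main theorem of [1] bounds its dynamic regret by $\mathcal O(\sqrt T(1+C_T+S_T))$, where $C_T$ measures the motion of the comparator and $S_T$ the motion of the safe sets.

Two obstacles separate this setting from that of ordinary Online Gradient Descent (OGD).

*Challenge I: The comparator may become unsafe.* Projecting onto a convex set cannot increase the distance to a point of that set. But the comparator at step $t$ need not belong to the safe set at step $t+1$. In [1], this is handled by an auxiliary projection onto the old set, which produces $S_T$.

*Challenge II: The unprojected gain may lie outside every safe set.* The usual estimate of $a^2-b^2=(a+b)(a-b)$ bounds both distances by the diameter of the domain. Without the auxiliary projection, only one of them has that bound.

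**Contributions.** We resolve the first challenge by measuring the projected gain against the *next* comparator, which is safe by hypothesis. We resolve the second with the inequality $a^2-b^2\le 2a(a-b)$, for which a bound on $a$ suffices.

- *A shorter proof.* The proof of Theorem 1 has no auxiliary iterates and uses no lemma of [1]. None of its steps could be dropped by assuming the safe set to be fixed.
- *A stronger bound.* Theorem 1 gives $\mathcal O(\sqrt T(1+C_T))$ however the safe sets move. Corollary 1 deduces [1, Theorem 1], and the Appendix deduces [1, Theorem 2].

**Analytical Evaluations.** Section VI gives two scalar examples. In the first, removing $S_T$ turns a linear guarantee into a sublinear one. The second shows why the normalization of the gradient constant matters.

## II. Related Work

We discuss online control first, then the Online Convex Optimization (OCO) arguments on which our proof draws.

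**Online learning for control.** Agarwal et al. [3] bound regret under adversarial disturbances, and Li, Das, and Li [4] add fixed affine constraints. The problem and algorithm studied here are due to Zhou and Tzoumas [1]. The extension to control-affine systems in [2, Theorem 1] retains the term $S_T$.

**OCO with time-invariant constraints.** The gradient-step inequality and the path-length analysis go back to Zinkevich [5], whose calculation is adapted in [1]; see also [6, Chapter 10]. On a fixed domain, a bound with the coefficients of our Theorem 1 is standard; for a recent statement, see [7, Proposition E.5]. The optimal rate on a fixed domain is $\Theta(\sqrt{T(1+C_T)})$ [8].

**OCO with time-varying constraints.** Combining non-expansiveness with the triangle inequality to follow a moving point is a standard device in time-varying optimization. Ajalloeian, Simonetto, and Dall'Anese [9] use it, and also telescope squared distances over moving feasible sets. Their method takes a gradient of the current smooth cost before deciding, and their comparators are minimizers. Umenberger and Osguthorpe Rasmussen [10] project a scalar dual variable onto a moving interval and analyze it through comparator path length. Supantha and Sinha [11] bound regret by path length alone against comparators that are feasible at each step, using different algorithms that learn each constraint after acting and may violate it.

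Our ingredients are therefore classical. The contribution is to arrange them so that the variation of the sets never enters the analysis of Safe-OGD.

## III. Problem Formulation

We use the model of [1]. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_{\mathrm F}$ and $\langle\cdot,\cdot\rangle$.

**Linear Time-Varying System.** The state $x_t\in\mathbb R^{d_x}$ and input $u_t\in\mathbb R^{d_u}$ obey

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=1,\dots,T,\tag{1}$$

with known matrices $A_t,B_t$ and possibly adversarial noise $w_t$.

**Safety Constraints.** Given matrices and vectors prescribe $L_{x,t}x_t\le l_{x,t}$ and $L_{u,t}u_t\le l_{u,t}$, entrywise.

**Linear-Feedback Control Policy.** Fix $\kappa>0$ and $\gamma\in(0,1)$. The input is $u_t=-K_tx_t$, where the gain $K=K_t$ satisfies

$$\|K\|\le\kappa,\qquad \|A_t-B_tK\|\le1-\gamma.\tag{2}$$

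**Assumption 1** (Bounded Data). *We have $\|B_t\|\le\kappa_B$ and $\|w_t\|\le W$ for all $t$, and $\|x_1\|\le W/\gamma$.*

The analysis in [1] takes $x_1=0$; see its Lemma 3.

**Loss Function.** Let $D\triangleq\max\{W/\gamma,\ \kappa W/\gamma\}$.

**Assumption 2** (Convex Loss with Bounded Gradient). *Each loss $c_t:\mathbb R^{d_x}\times\mathbb R^{d_u}\to\mathbb R$ is convex and differentiable. Both $\|\nabla_xc_t(x,u)\|$ and $\|\nabla_uc_t(x,u)\|$ are at most $G_c$ whenever $\|x\|,\|u\|\le D$.*

Section V-B relates $G_c$ to the constant $G$ of [1].

**Control Performance Metric.** As in [1, Definition 1], each comparator gain acts on the state that the controller has actually reached.

**Definition 1** (Dynamic Policy Regret). *For gains $K_1^\star,\dots,K_T^\star$, put $u_t^\star=-K_t^\star x_t$ and $x_{t+1}^\star=A_tx_t+B_tu_t^\star+w_t$. Then*

$$\mathrm{Regret}_T\triangleq\sum_{t=1}^T\big[c_t(x_{t+1},u_t)-c_t(x_{t+1}^\star,u_t^\star)\big].\tag{3}$$

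**Problem 1** (Safe Non-Stochastic Control [1]). *Starting from a safe state, choose each $K_t$ before $w_t$ and $c_t$ are revealed, so that the safety constraints always hold and (3) is small.*

## IV. Safe-OGD Algorithm

As a function of the gain, the loss at step $t$ is

$$f_t(K)\triangleq c_t\big((A_t-B_tK)x_t+w_t,\,-Kx_t\big).\tag{4}$$

It is convex, being a convex function of an affine map. The $t$-th summand of (3) equals $f_t(K_t)-f_t(K_t^\star)$.

The safe set $\mathcal K_t$ consists of the gains $K$ that satisfy (2) and

$$L_{x,t+1}(A_t-B_tK)x_t\le l_{x,t+1}-W\|L_{x,t+1}\|\mathbf 1,\qquad -L_{u,t}Kx_t\le l_{u,t}.\tag{5}$$

Such a gain makes $u_t$ and $x_{t+1}$ safe, because no entry of $L_{x,t+1}w_t$ exceeds $W\|L_{x,t+1}\|$. The form of (5) is irrelevant to the regret analysis, and any closed convex constraints may replace it. The next assumption is also made in [1].

**Assumption 3** (Recursive Feasibility). *Every $\mathcal K_t$ is non-empty.*

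Write $\Pi_{\mathcal K}$ for the projection onto $\mathcal K$ in the Frobenius norm.

> **Algorithm 1: Safe-OGD [1].** Choose $\eta>0$ and $K_1\in\mathcal K_1$. For $t=1,\dots,T$:
>
> 1. Apply $u_t=-K_tx_t$, observe $x_{t+1}$ and $c_t$, and recover $w_t$ from (1).
> 2. *Gradient step:* set $K'_{t+1}=K_t-\eta g_t$, where $g_t\triangleq\nabla f_t(K_t)$.
> 3. *Projection step:* set $K_{t+1}=\Pi_{\mathcal K_{t+1}}(K'_{t+1})$.

We need one textbook property of projections [6, Theorem 2.1]. If $\mathcal K$ is closed and convex, then

$$\|\Pi_{\mathcal K}(Y)-V\|_{\mathrm F}\le\|Y-V\|_{\mathrm F}\qquad\text{for all }Y\text{ and all }V\in\mathcal K.\tag{6}$$

Indeed, optimality of $P=\Pi_{\mathcal K}(Y)$ gives $\langle Y-P,P-V\rangle\ge0$, and expanding $\|(Y-P)+(P-V)\|_{\mathrm F}^2$ gives (6).

## V. Dynamic Regret Analysis

We prove the regret bound (Theorem 1) and then deduce the bound of [1] (Corollary 1). The constants are:

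- $\Gamma\triangleq G_c(\kappa_B+1)W/\gamma$, which will bound the gradients;
- $D_f\triangleq2\kappa\sqrt d$ with $d\triangleq\min\{d_u,d_x\}$, which will bound distances between gains;
- $\delta_t\triangleq\|K_{t+1}^\star-K_t^\star\|_{\mathrm F}$ and $C_T\triangleq\sum_{t=1}^{T-1}\delta_t$, the comparator's steps and path length.

### A. Dynamic Regret Bound of Safe-OGD

**Theorem 1** (Regret Bound without Set Variation). *Under Assumptions 1–3, for every $\eta>0$ and every $(K_1^\star,\dots,K_T^\star)\in\mathcal K_1\times\dots\times\mathcal K_T$, Algorithm 1 satisfies*

$$\mathrm{Regret}_T\le\frac{\eta T\Gamma^2}{2}+\frac{D_f^2}{2\eta}+\frac{D_fC_T}{\eta}.\tag{7}$$

*Proof:* Denote the distances to the comparator before and after the gradient step by

$$a_t\triangleq\|K_t-K_t^\star\|_{\mathrm F},\qquad b_t\triangleq\|K'_{t+1}-K_t^\star\|_{\mathrm F}.$$

*Constants.* By (2), we have $a_t\le\sqrt d\,\|K_t-K_t^\star\|\le D_f$ and $\|x_{t+1}\|\le(1-\gamma)\|x_t\|+W$. By induction, every state has norm at most $W/\gamma$, so $\|x_{t+1}\|,\|u_t\|\le D$. The chain rule gives

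$$g_t=-\big(B_t^\top\nabla_xc_t(x_{t+1},u_t)+\nabla_uc_t(x_{t+1},u_t)\big)\,x_t^\top .$$

Since $\|pq^\top\|_{\mathrm F}=\|p\|\|q\|$, it follows that $\|g_t\|_{\mathrm F}\le\Gamma$.

*Gradient step.* By convexity of $f_t$ and expansion of $b_t^2$,

$$2\eta\big(f_t(K_t)-f_t(K_t^\star)\big)\le2\eta\langle g_t,K_t-K_t^\star\rangle=a_t^2-b_t^2+\eta^2\|g_t\|_{\mathrm F}^2.\tag{8}$$

*Projection step.* Let $t<T$. As $K_{t+1}^\star\in\mathcal K_{t+1}$, property (6) and the triangle inequality give $a_{t+1}\le\|K'_{t+1}-K_{t+1}^\star\|_{\mathrm F}\le b_t+\delta_t$. Hence

$$a_{t+1}^2-b_t^2\le2a_{t+1}(a_{t+1}-b_t)\le2a_{t+1}\delta_t\le2D_f\delta_t,\tag{9}$$

where the first inequality restates $(a_{t+1}-b_t)^2\ge0$.

*Sum.* Adding (8) over $t$ and applying (9),

$$2\eta\,\mathrm{Regret}_T\le\eta^2T\Gamma^2+a_1^2-b_T^2+\sum_{t=1}^{T-1}\big(a_{t+1}^2-b_t^2\big)\le\eta^2T\Gamma^2+D_f^2+2D_fC_T.\qquad\blacksquare$$

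The comparator must follow the same moving sets as the controller, so its path length already pays for their motion.

**Remark 1** (Step Size). Given a budget $C\ge0$, take $\eta=\sqrt{D_f(D_f+2C)}/(\Gamma\sqrt T)$. Then (7) is at most $\Gamma\sqrt{TD_f(D_f+2C)}$ for every safe comparator sequence with $C_T\le C$. This is the rate that is optimal for OCO on a fixed domain [8].

### B. Recovery of the Original Bound

Theorem 1 of [1] states that

$$\mathrm{Regret}_T\le\frac{\eta TG_f^2}{2}+\frac{7D_f^2}{4\eta}+\frac{D_fC_T}{\eta}+\frac{D_fS_T}{\eta},\tag{10}$$

where

$$G_f\triangleq GDd_xd_u(\kappa_B+1),\qquad S_T\triangleq\sum_{t=1}^T\big\|\Pi_{\mathcal K_t}(K'_{t+1})-K_{t+1}\big\|_{\mathrm F}.$$

The constant $G$ has two meanings in [1]. The derivation of $G_f$, in the proof of its Lemma 4, bounds the gradients of $c_t$ by $G$. Its Assumption 3 bounds them by $GD$. We cover both.

**Corollary 1** (Theorem 1 of [1]). *In the setting of Theorem 1:*

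1. *If $G_c=G$, then (10) holds.*
2. *If $G_c=GD$, then (10) holds with $GD$ in place of $G$ in the definition of $G_f$. It also holds unchanged when $W/\gamma\le d_xd_u$.*

*In both cases, $\eta=\Theta(1/\sqrt T)$ gives regret at most $\mathcal O(\sqrt T(1+C_T))$, and hence at most $\mathcal O(\sqrt T(1+C_T+S_T))$.*

*Proof:* Since $S_T\ge0$, inequality (7) implies (10) whenever $\Gamma\le G_f$. From $W/\gamma\le D$ we get $\Gamma\le G_cDd_xd_u(\kappa_B+1)$, which proves item 1 and the first claim of item 2. For the second claim, $G_c=GD$ gives $\Gamma=G_fW/(\gamma d_xd_u)$. The rate follows directly from (7). $\blacksquare$

The correction in item 2 cannot simply be omitted, as Example 2 shows.

## VI. Analytical Evaluations

**Setup.** Both examples use the scalar system $x_{t+1}=u_t+w_t$ with $x_1=0$, $K_1=0$, $\kappa_B=1$, and $\kappa=\gamma=1/2$. Then (2) reads $|K|\le1/2$, and we have $D=2W$ and $D_f=1$.

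**Example 1** (The Term $S_T$ Can Dominate). Let $W=3/2$ and $c_t(x,u)=u$, so that we may take $G_c=G=1$ and $\Gamma=G_f=6$. Require $u_t\ge0$ at odd steps, and impose no other safety constraint. The admissible noise $w_t=1-u_t$ keeps $x_t=1$ for $t\ge2$.

For $t\ge2$ we then have $f_t(K)=-K$, and $\mathcal K_t$ alternates between $[-1/2,1/2]$ and $[-1/2,0]$. By induction $K_t\ge0$, so $K'_{t+1}\ge\eta$. One of the two projections of $K'_{t+1}$ is therefore $0$, and the other is at least $\min\{\eta,1/2\}$. Thus

$$S_T\ge(T-1)\min\{\eta,1/2\}.$$

If $\eta\le1/2$, the last term of (10) is at least $T-1$. Otherwise, its first term is at least $9T$. So no step size makes (10) sublinear. In contrast, for the safe comparator $K_t^\star\equiv0$ and $\eta=1/(6\sqrt T)$, the bound (7) equals $6\sqrt T$.

**Example 2** (The Normalization Matters). Impose no safety constraints, and let $T=2$, $w_1=w_2=W$, and $c_t(x,u)=x^2$. This loss satisfies [1, Assumption 3] as printed with $G=2$, which gives $G_f=8W$.

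Since $x_1=0$, the function $f_1$ is constant. Hence $K_2=0$, $x_2=W$, and $f_2(K)=W^2(1-K)^2$. Against the optimal gains $K_1^\star=K_2^\star=1/2$, the regret is $3W^2/4$, while $C_T=S_T=0$. With $\eta=1/(8W)$, the right side of (10) is $8W+14W=22W$. For $W=100$, inequality (10) would assert $7500\le2200$.

Thus (10) is false in general if $G$ is read as in the printed assumption and $G_f$ is left uncorrected. The asymptotic rate in [1] is unaffected.

## VII. Conclusion

The regret bound for Safe-OGD follows from one inequality for each of its two update steps. Measuring each projected gain against the comparator in the same safe set removes the auxiliary projection from the proof and the term $S_T$ from the bound (Theorem 1).

**Future Work.** Like [1], we assume recursive feasibility and evaluate the comparator at the controller's own states. Extending the argument to a comparator that follows its own trajectory, and so has its own safe sets, is a natural next step.

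## Appendix: Safe Online Convex Optimization with Time-Varying Constraints

The dynamics entered the proof of Theorem 1 only through the paragraph on constants. The rest of the proof applies to general OCO.

**Theorem 2** (Regret Bound on Moving Domains). *Let $\mathcal X_t\subset\mathbb R^n$ be non-empty closed convex sets, each of diameter at most $\Delta$. Let $f_t$ be convex and differentiable on $\mathcal X_t$, with gradient norm at most $\Gamma$ there. Fix $\eta>0$ and $\mathbf x_1\in\mathcal X_1$, and set $\mathbf x_{t+1}=\Pi_{\mathcal X_{t+1}}(\mathbf x_t-\eta\nabla f_t(\mathbf x_t))$. Then all comparators $\mathbf v_t\in\mathcal X_t$ satisfy*

$$\sum_{t=1}^T\big[f_t(\mathbf x_t)-f_t(\mathbf v_t)\big]\le\frac{\eta T\Gamma^2}{2}+\frac{\Delta^2}{2\eta}+\frac{\Delta}{\eta}\sum_{t=1}^{T-1}\|\mathbf v_{t+1}-\mathbf v_t\|.$$

*Proof:* Put $a_t=\|\mathbf x_t-\mathbf v_t\|$, $b_t=\|\mathbf x_t-\eta\nabla f_t(\mathbf x_t)-\mathbf v_t\|$, and $\delta_t=\|\mathbf v_{t+1}-\mathbf v_t\|$. Both $\mathbf x_t$ and $\mathbf v_t$ lie in $\mathcal X_t$, so $a_t\le\Delta$. Inequalities (8) and (9), and their sum, now hold with $\mathbf x_t,\mathbf v_t,\Delta$ in place of $K_t,K_t^\star,D_f$. $\blacksquare$

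This implies [1, Theorem 2] term by term. It also drops that theorem's hypothesis that all the domains lie in one set of diameter $\Delta$ containing the origin.
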